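# A Short Proof of the t-Schatten-p Norm Surrogate Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short and self-contained proof of the surrogate theorem of Kong, Xie and Lin, which expresses the t-Schatten-p norm of a tensor as a minimum over its factorizations. The standard route passes through Horn's product inequalities, a majorization lemma and Young's inequality. We invoke none of them. We show directly that the product of the singular values exceeding one is submultiplicative, because a determinant is affine along rank-one directions. Rescaling each factor and integrating this one inequality gives the sharp lower bound for all factors at once. The proof covers all positive exponents and all admissible dimensions, and the minimum is attained by real tensors.**

***Index Terms*—Tensor Schatten-p norm, t-product, tensor factorization, Gram determinant.**

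## I. Introduction

Color images, videos and many other multi-way data are close to tensors of low tubal-rank [1]. A common way to recover such a tensor from linear measurements $\mathcal Y$ is to solve

$$\min_{\mathcal T}\ \|\mathcal T\|_{S_p}^p,\quad \text{s.t. } \Psi(\mathcal T)=\mathcal Y, \tag{1}$$

where $\|\cdot\|_{S_p}$ is the t-Schatten-p norm of Kong *et al.* [2]. The objective is non-convex for $p<1$. The main theorem of [2] allows one to write $\mathcal T=\mathcal T_1*\cdots*\mathcal T_I$ with small factors and to minimize instead

$$\sum_{i=1}^I\frac1{p_i}\|\mathcal T_i\|_{S_{p_i}}^{p_i},\qquad \frac1p=\sum_{i=1}^I\frac1{p_i}. \tag{2}$$

The theorem extends a matrix identity found independently by Xu *et al.* [3] and Shang *et al.* [4]. The optimal factors can be read off from the SVD, so the difficulty is to show that no other factorization does better.

Xu *et al.* [3] obtain this lower bound by applying scalar inequalities to the following result, which they quote from [5, Theorem 3.3.14]:

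$$\sum_j\sigma_j(\mathbf A\mathbf B)^p\le\sum_j\sigma_j(\mathbf A)^p\sigma_j(\mathbf B)^p. \tag{3}$$

Here the singular values are in decreasing order. Theirs is the simplest earlier proof that we know for the full range of exponents, but most of the work lies inside Eq. (3). One first proves Horn's inequalities [6],

$$\prod_{j\le s}\sigma_j(\mathbf A\mathbf B)\le\prod_{j\le s}\sigma_j(\mathbf A)\sigma_j(\mathbf B),\qquad s=1,2,\ldots, \tag{4}$$

and then passes from products to sums by Weyl's majorization lemma [7]. Recent work follows the same route. Kamber and Parhi [8] use log-majorization for the case $p_i=2$, and Wang *et al.* [9] quote a general form of Eq. (3) for a weighted two-factor tensor identity.

To bound the product without Eq. (3), Shang *et al.* [4] combine the inequalities of Jensen, Hölder and Young. However, their argument is written for $p\le1$ and splits into cases according to the sizes of the exponents. Baumgartner [10] gives a very short proof of the tracial Hölder inequality, which corresponds to two factors and $p=1$.

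In this paper we work with a single quantity, the product $M(\mathbf A)$ of those singular values of $\mathbf A$ that exceed one. Our contributions are the following.

- We prove that $M$ is submultiplicative from one observation: an affine function that is nonnegative on $[0,\infty)$ has nonnegative coefficients.
- We obtain the lower bound by scaling the $i$-th factor by $t^{-1/p_i}$ and integrating over $t$. This step replaces the majorization lemma and the scalar inequalities, and it produces the weights $1/p_i$ by itself.

The ingredients have classical origins. The quantity $M(\mathbf A)$ is the norm of the map induced by $\mathbf A$ on the full exterior algebra, familiar from entropy theory [11], and its submultiplicativity is a known consequence of Eq. (4). Passing a Gram determinant through the factors is Horn's idea [6], and the behavior of determinants under rank-one updates is standard. Writing a power as an integral of truncated logarithms is an instance of the decomposition of convex functions in [12]. This formula and the subadditivity of $\log M$ both have counterparts in Haagerup and Schultz [13]. What we add is the short derivation described above, which we have not found in the literature.

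## II. Notations and Preliminaries

We write $\mathbf A^H$ for the conjugate transpose of a complex matrix $\mathbf A$, and $\sigma_j(\mathbf A)$ for its singular values. For $q>0$, we set $\|\mathbf A\|_{S_q}^q=\sum_j\sigma_j(\mathbf A)^q$. Logarithms are natural.

The frontal slices $\mathbf T^{(l)}$ of a tensor $\mathcal T\in\mathbb R^{m\times n\times k}$ are indexed by the integers modulo $k$. Its Fourier slices are

$$\overline{\mathbf T}^{(l)}=\sum_{s=0}^{k-1}\omega^{ls}\,\mathbf T^{(s)},\qquad \omega=e^{-2\pi\sqrt{-1}/k}.$$

The bar always denotes this transform.

*Definition 1:* (t-product) [1] For $\mathcal A\in\mathbb R^{m\times d\times k}$ and $\mathcal B\in\mathbb R^{d\times n\times k}$, the tensor $\mathcal C=\mathcal A*\mathcal B$ has slices $\mathbf C^{(l)}=\sum_{s=0}^{k-1}\mathbf A^{(l-s)}\mathbf B^{(s)}$.

We need two basic facts about the discrete Fourier transform.

*Property 1:* (a) $\mathcal C=\mathcal A*\mathcal B$ if and only if $\overline{\mathbf C}^{(l)}=\overline{\mathbf A}^{(l)}\overline{\mathbf B}^{(l)}$ for every $l$. (b) A family of $k$ complex matrices is the family of Fourier slices of a real tensor if and only if its members with indices $l$ and $-l$ are complex conjugates for every $l$.

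*Definition 2:* (t-Schatten-p norm and tubal-rank) [2] For $\mathcal T\in\mathbb R^{m\times n\times k}$ and $p>0$,

$$\|\mathcal T\|_{S_p}^p=\frac1k\sum_{l=0}^{k-1}\big\|\overline{\mathbf T}^{(l)}\big\|_{S_p}^p,\qquad \operatorname{rank}_t(\mathcal T)=\max_l\ \operatorname{rank}\overline{\mathbf T}^{(l)}. \tag{5}$$

The latter equals the number of nonzero singular tubes in the t-SVD of $\mathcal T$.

## III. Main Result

The argument rests on the following function of a matrix.

*Definition 3:* (Expansion factor) For a complex matrix $\mathbf A$ of any size,

$$M(\mathbf A):=\prod_j\max\{1,\sigma_j(\mathbf A)\}. \tag{6}$$

Reordering the singular values or appending zeros to them does not change $M(\mathbf A)$.

### A. Algebraic Properties

We use two properties of $M$. All proofs are given in full in the Appendix.

*Proposition 1:* (Submultiplicativity) For complex matrices of compatible sizes,

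$$M(\mathbf A_1\cdots\mathbf A_I)\le M(\mathbf A_1)\cdots M(\mathbf A_I). \tag{7}$$

The geometric reason is that $M(\mathbf A)$ is the largest factor by which $\mathbf A$ enlarges a volume of any dimension. No exponent occurs in Eq. (7). The exponents enter through the next proposition.

*Proposition 2:* (Integral Representation) For every complex matrix $\mathbf A$ and every $q>0$,

$$\frac1q\|\mathbf A\|_{S_q}^q=\int_0^\infty\log M\big(t^{-1/q}\mathbf A\big)\,dt. \tag{8}$$

### B. Unified Surrogate Theorem

*Theorem 1:* (Multi-Tensor-Schatten-p Norm Surrogate) [2, Theorem 1] Let $I\ge2$, and let $p,p_1,\ldots,p_I>0$ satisfy $1/p=\sum_{i=1}^I1/p_i$. Let $\mathcal T\in\mathbb R^{m\times n\times k}$ have tubal-rank $r$. Put $d_0=m$ and $d_I=n$, and let $d_1,\ldots,d_{I-1}\ge r$. Then

$$\frac1p\|\mathcal T\|_{S_p}^p=\min_{\mathcal T=\mathcal T_1*\cdots*\mathcal T_I}\ \sum_{i=1}^I\frac1{p_i}\|\mathcal T_i\|_{S_{p_i}}^{p_i}, \tag{9}$$

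where $\mathcal T_i$ ranges over $\mathbb R^{d_{i-1}\times d_i\times k}$.

The condition on the exponents says exactly that $t^{-1/p}=\prod_i t^{-1/p_i}$. Hence the scalings in Eq. (8) preserve any factorization, and the lower bound in Eq. (9) is the integral of the logarithm of Eq. (7).

### C. Advantages and Disadvantages

The main advantage is that less has to be proved. Table I compares our proof of the lower bound with the standard one, once the results quoted in the latter are unfolded.

TABLE I. STEPS IN THE PROOF OF THE LOWER BOUND

| Step | Standard route | This paper |
|---|---|---|
| Matrix inequality | The family (4), for sorted singular values | The single inequality (7), with no sorting |
| Tool for proving it | Compound matrices, Cauchy–Binet or interlacing | $\alpha+\beta x\le\max\{1,x\}(\alpha+\beta)$ for $\alpha,\beta\ge0$ |
| From products to sums | Weyl's majorization lemma | $\int_0^a\log(a/t)\,dt=a$ |
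| Separating the exponents | Hölder's and Young's inequalities, or Young's alone | No further step |

Young's and Hölder's inequalities now come out as consequences. The first is the lower bound for $1\times1\times1$ tensors. The second, $\|\mathcal T_1*\cdots*\mathcal T_I\|_{S_p}\le\prod_i\|\mathcal T_i\|_{S_{p_i}}$, follows by normalizing nonzero factors to have norm one.

The disadvantage is that the proof does not track the positions of the singular values. For norms whose weights depend on these positions, Eq. (4) remains the more direct tool.

## IV. Conclusions

We have proved the t-Schatten-p norm surrogate theorem in its full generality. Beyond the SVD and the Fourier transform, which are needed to state it, the proof uses one elementary property of determinants and one scalar integral. The same argument applies to every choice of exponents and every number of factors.

## Appendix

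### A. Proof of Proposition 1

*Proof:* Put $G(\mathbf Z)=\det(\mathbf Z^H\mathbf Z)$. We first show that for all $\mathbf A\in\mathbb C^{a\times b}$ and $\mathbf Z\in\mathbb C^{b\times c}$,

$$G(\mathbf A\mathbf Z)\le M(\mathbf A)^2\,G(\mathbf Z). \tag{10}$$

Write $\mathbf A^H\mathbf A=\sum_{j=1}^b\sigma_j^2\mathbf v_j\mathbf v_j^H$, where $\{\mathbf v_j\}$ is an orthonormal basis of $\mathbb C^b$ and the $\sigma_j$ are the singular values of $\mathbf A$, padded with zeros. Set $\mathbf z_j=\mathbf Z^H\mathbf v_j$ and

$$f(x_1,\ldots,x_b)=\det\Big(\sum_{j=1}^bx_j\mathbf z_j\mathbf z_j^H\Big),\qquad x_j\ge0.$$

Then $f(1,\ldots,1)=G(\mathbf Z)$ and $f(\sigma_1^2,\ldots,\sigma_b^2)=G(\mathbf A\mathbf Z)$.

The function $f$ is nonnegative, since the matrix is positive semidefinite. It is affine in each $x_j$, since the determinant is multilinear and alternating in the columns, and all columns of $\mathbf z_j\mathbf z_j^H$ are multiples of $\mathbf z_j$. With the other variables fixed, we thus have $f=\alpha+\beta x_j$ with $\alpha,\beta\ge0$, and

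$$\alpha+\beta\sigma_j^2\le\max\{1,\sigma_j^2\}\,(\alpha+\beta).$$

Changing the variables from $1$ to $\sigma_j^2$ one at a time gives Eq. (10).

Now let $\mathbf X=\mathbf A_1\cdots\mathbf A_I$. If no singular value of $\mathbf X$ exceeds one, then $M(\mathbf X)=1$ and Eq. (7) is trivial. Otherwise, let the columns of $\mathbf Z$ be orthonormal right singular vectors of $\mathbf X$, one for each singular value exceeding one. Then $G(\mathbf Z)=1$, and applying Eq. (10) to each factor in turn gives

$$M(\mathbf X)^2=G(\mathbf A_1\cdots\mathbf A_I\mathbf Z)\le M(\mathbf A_1)^2\cdots M(\mathbf A_I)^2.\qquad\blacksquare$$

### B. Proof of Proposition 2

*Proof:* For $\sigma>0$,

$$\int_0^\infty\log\max\{1,t^{-1/q}\sigma\}\,dt=\frac1q\int_0^{\sigma^q}\log\frac{\sigma^q}{t}\,dt=\frac{\sigma^q}{q}.$$

Summing over the nonzero singular values of $\mathbf A$ gives Eq. (8). ■

### C. Proof of Theorem 1

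*Proof: 1) Lower bound.* Let $\mathbf X=\mathbf A_1\cdots\mathbf A_I$ be a product of complex matrices. For every $t>0$ we have

$$t^{-1/p}\mathbf X=(t^{-1/p_1}\mathbf A_1)\cdots(t^{-1/p_I}\mathbf A_I).$$

Therefore, by Propositions 1 and 2,

$$
\begin{aligned}
\frac1p\|\mathbf X\|_{S_p}^p&=\int_0^\infty\log M\big(t^{-1/p}\mathbf X\big)\,dt\\
&\le\sum_{i=1}^I\int_0^\infty\log M\big(t^{-1/p_i}\mathbf A_i\big)\,dt=\sum_{i=1}^I\frac1{p_i}\|\mathbf A_i\|_{S_{p_i}}^{p_i}.
\end{aligned}\tag{11}
$$

If $\mathcal T=\mathcal T_1*\cdots*\mathcal T_I$, then $\overline{\mathbf T}^{(l)}=\overline{\mathbf T}_1^{(l)}\cdots\overline{\mathbf T}_I^{(l)}$ by Property 1(a). Applying Eq. (11) to each slice and averaging over $l$ shows that the sum in Eq. (9) is at least $\frac1p\|\mathcal T\|_{S_p}^p$.

*2) Attainment.* We use the balanced factors of [2]–[4]. If $r=0$, take all factors to be zero. Otherwise, choose for each $l$ an SVD

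$$\overline{\mathbf T}^{(l)}=\mathbf U_l\mathbf S_l\mathbf V_l^H,$$

where $\mathbf U_l$ and $\mathbf V_l$ have $r$ orthonormal columns and $\mathbf S_l$ is an $r\times r$ nonnegative diagonal matrix. By Property 1(b), we may choose a real SVD when $l\equiv-l \pmod k$, and conjugate SVDs for each remaining pair $\{l,-l\}$.

Put $\mathbf Q_{0,l}=\mathbf U_l$ and $\mathbf Q_{I,l}=\mathbf V_l$. For $0<i<I$, let $\mathbf Q_{i,l}$ consist of the first $r$ columns of the $d_i\times d_i$ identity matrix, which is possible because $d_i\ge r$. Define

$$\overline{\mathbf T}_i^{(l)}=\mathbf Q_{i-1,l}\,\mathbf S_l^{p/p_i}\,\mathbf Q_{i,l}^H,\qquad i=1,\ldots,I. \tag{12}$$

By Property 1(b), these are the Fourier slices of real tensors $\mathcal T_i\in\mathbb R^{d_{i-1}\times d_i\times k}$. Since each $\mathbf Q_{i,l}$ has orthonormal columns and $\sum_ip/p_i=1$, Property 1(a) gives $\mathcal T_1*\cdots*\mathcal T_I=\mathcal T$. Finally, for every $i$,

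$$\|\mathcal T_i\|_{S_{p_i}}^{p_i}=\frac1k\sum_{l=0}^{k-1}\operatorname{tr}\mathbf S_l^{\,p}=\|\mathcal T\|_{S_p}^p.$$

For these factors the sum in Eq. (9) therefore equals $\frac1p\|\mathcal T\|_{S_p}^p$. ■
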